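# The Communication Cost of the Halo in Direct Convolution Layers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tile of a convolution layer reads a border of input pixels, its halo, beyond the pixels that it produces. The analysis of the 2D/2.5D/3D algorithms for convolutional neural networks (CNNs) drops this cost. We ask whether any schedule can avoid it. For direct convolution, we show that the input traffic in the tile cost model, halo included, bounds every schedule from below once tiles may have arbitrary shape. For a fixed stencil of size at least 2×2, unit strides, large local memory $M$, and large layers, the halo forces a second-order term of relative size $\Theta(M^{-1/4})$. The usual rectangular tiles give the optimal coefficient for this term if and only if the stencil is 2×2. Every schedule pays at least 73% of their coefficient. For 3×3 stencils, every schedule pays at least 97.0%, and a hexagonal tiling pays less than 98.7%.

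## CCS CONCEPTS

• **Theory of computation** → **Distributed algorithms**; **Parallel algorithms**.

## KEYWORDS

communication lower bounds; convolution; tiling; isoperimetry

## 1 INTRODUCTION

Data movement in a CNN layer is well understood at leading order. Demmel and Dinh [3] determined it up to constant factors, bounds and dataflows for accelerators were given in [2, 12], and Chen et al. [1] proved lower bounds with explicit constants. Li et al. [10] turned a tile cost model [9] into 2D, 2.5D and 3D distributed algorithms. Their model charges each tile for its halo, but they remove these terms before optimizing, and the bounds of [1, 3] have no halo term. Boundary costs have been bounded for single-channel stencil sweeps, where Hupp and Jacob [6] use isoperimetry and non-rectangular bands. In that setting each stencil evaluation is atomic and there are no weights to move.

We ask whether the halo is an artifact of tiling or an inherent cost of the computation

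$$Out[b,k,w,h] \mathrel{+}= In[b,c,\sigma_w w+r,\sigma_h h+s]\cdot Ker[k,c,r,s].$$

Index $i$ takes $N_i$ values. We write $n=N_rN_s$, $N_{bhw}=N_bN_hN_w$ and $N=N_kN_cN_{bhw}$. We consider *direct* algorithms, which perform all $nN$ multiply-adds in any order. Winograd and FFT methods are excluded.

For unit strides and one processor, the lower bound of [1] is $2N\sqrt{n/M}-2M$. On a large layer with $N_r,N_s\ge2$, the tiles of [10] move

$$2N\sqrt{n/M}+2(\eta+o(1))\,N\,n^{1/4}M^{-3/4} \tag{1}$$

words, where the *halo coefficient* $\eta$ equals $\eta_{rect}=\sqrt{(N_r-1)(N_s-1)}$. For a 3×3 stencil and $M=2^{15}$, the second term is 8.6% of the first.

The main observation is that an arbitrary schedule induces a tiling of the image for each channel pair $(k,c)$, and pays the modeled cost of these tilings (Sec. 2.1). It follows that $\eta_{rect}$ is optimal when stencils are kept whole (Sec. 2.2). Splitting stencils lowers the coefficient whenever $n>4$ (Sec. 2.3), but most of it remains (Sec. 2.4). The same bounds on $\eta$ apply to the distributed algorithms (Sec. 2.5).

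## 2 BACKGROUND

We use the virtual global memory model of [10]. Each of $P$ processors has an initially empty local memory of $M$ words. A multiply-add needs its *In* element, its *Ker* element, and a partial sum of its *Out* element in local memory. A partial sum can be created as zero at no cost, and must eventually be stored or added into global memory. The volume $Q$ is the total number of words moved.

In asymptotic statements the stencil and strides are fixed, and constants may depend on them. Lower bounds hold uniformly in all other sizes. Upper bounds of the form of Eq. 1 assume that $N_w,N_h,N_k,N_c$ and $N/P$ are large in terms of $M$.

The schedule of [10] keeps a $T_b\times T_k\times T_w\times T_h$ block of *Out* in memory while $c$ varies. With unit strides and the idealized value $T_k=M/(T_bT_wT_h)$, its traffic for *In* and *Ker* is

$$N\left(\frac{T_b(T_w+N_r-1)(T_h+N_s-1)}{M}+\frac{n}{T_bT_wT_h}\right). \tag{2}$$

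We extend this expression to arbitrary shapes. A *tap* is a pair $t=(r,s)$, and $S$ is the set of taps. A *link* consists of an output pixel $(b,w,h)$ and a tap. It joins that pixel to the input pixel $(b,\sigma_ww+r,\sigma_hh+s)$. Input and output pixels are distinct objects. A multiply-add is thus a link together with a pair $(k,c)$.

A *tile* is any nonempty set $E$ of links, and a *tiling* is a partition of all links into tiles. Let $A$, $B$, $C$ be the sets of output pixels, input pixels and taps used by $E$. Define

$$cost_\lambda(E)=\frac{|A||B|}{\lambda}+|C|,\qquad \kappa(E)=2\sqrt{|A||B||C|},\qquad \tau_M=\min_{\text{tilings}}\sum_E cost_M(E).$$

Let $d_E(v)$ be the number of links of $E$ at pixel $v$. These links have distinct taps, so $d_E(v)\le n$ and $|E|\le|C|\min(|A|,|B|)$. By Cauchy–Schwarz, $\sum_{v\in A}\sqrt{d_E(v)}\le\sqrt{|A||E|}\le\kappa(E)/2$, and likewise for $B$. Hence, for all $\lambda>0$,

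$$\sqrt\lambda\,cost_\lambda(E)\ \ge\ \kappa(E)\ \ge\ \sum_{v}\sqrt{d_E(v)}\ \ge\ \frac{2|E|}{\sqrt n}. \tag{3}$$

## 2.1 Arbitrary Schedules: Global Virtual Memory

The first problem is this: *find the least volume $Q^*$ over all schedules, tiled or not.* We show that, for all sizes and strides,

$$N_kN_c\,\tau_M\ \le\ Q^*\ \le\ \frac{N_kN_c\,\tau_M}{1-6n/\sqrt M}+nN_{bhw}(N_k+N_c). \tag{4}$$

The lower bound holds for every $M$, and the upper bound for $M>36n^2$.

**Slicing:** Consider a set of multiply-adds that touches $m_O$, $m_I$, $m_K$ elements of *Out*, *In*, *Ker*. Let $E_{kc}$ be the set of links that it executes for the pair $(k,c)$, with empty sets costing zero. For $E_{kc}$, the size $|A|$ is at most the number of touched *Out* elements in channel $k$, and $|B|$ is at most the number of touched *In* elements in channel $c$. The sizes $|C|$ add up to $m_K$. Therefore

$$\sum_{k,c}cost_\lambda(E_{kc})\le \frac{m_Om_I}{\lambda}+m_K. \tag{5}$$

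**Lower Bound:** We cut the execution into segments, as in [5, 7, 11]. Those arguments bound the number of operations in a segment. We use Eq. 5 instead, which is a step in the usual proof of the Loomis–Whitney inequality, and retain the tiles themselves.

A *residency* is a maximal interval during which a processor holds an element, or a partial sum of it. Ignore residencies that serve no multiply-add. Each remaining one includes a load of an input or a store of a partial sum, so their number is at most $Q$.

Follow one processor in time. Close the current segment as soon as $2M$ residencies of *In* and *Out* have met it, counting those in progress at its start. Suppose that a segment meets $a\le2M$ such residencies and $a_K$ residencies of *Ker*. Let $a_0\le M$ of these $a+a_K$ be in progress at its start.

Then $a+a_K-a_0$ residencies begin in the segment. By Eq. 5, its tiles have total $cost_M$ at most $a^2/(4M)+a_K$. The first quantity minus the second is

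$$\left(a-\frac{a^2}{4M}\right)-a_0 .$$

The bracket equals $M$ in every segment but the last, where it is nonnegative. Also $a_0=0$ in the first segment. So these differences have a nonnegative sum, and $Q$ is at least the total cost of all tiles.

For each $(k,c)$, the tiles from all segments of all processors form a tiling. This gives $Q\ge N_kN_c\tau_M$.

**Listing 1: Schedule for an arbitrary tiling**

```
for each tile E, with sets A, B, C
 Tk = floor((M - |B| - 1) / |A|)
 for each block of Tk output channels
  // create partial sums for A x block
  for c = 0:Nc
   // load channel c of In on B
   for k in block, t in C
    // load Ker[k,c,t]; execute links of E with tap t
  // add partial sums into global memory
```

**Upper Bound:** Take an optimal tiling, and for one of its tiles let $u=\min(|A|,|B|)$. Each tap has at most $u$ links in this tile. They could be cut into one-tap tiles of at most $\lceil\sqrt M\rceil$ links, at cost at most $3u/\sqrt M+1$ per tap. Optimality gives $|A||B|/M\le3|C|u/\sqrt M$, so $|A|,|B|\le3n\sqrt M$.

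In Listing 1 we have $T_k\ge(M-|A|-|B|)/|A|$. A tile therefore moves at most

$$N_k|A|+N_c|B|+N_kN_c\left(\frac{|A||B|}{M-6n\sqrt M}+|C|\right)$$

words. Summing over tiles, with $|A|,|B|\le|E|$, proves Eq. 4. The sequence of $c$-iterations can be cut into $P$ runs of nearly equal volume, at an extra cost of at most $PM$.

On small images, Eq. 4 already improves the leading term of [1]. If $d(y)$ counts all links at input pixel $y$, the derivation of Eq. 3 gives $\tau_M\ge2M^{-1/2}\sum_y\sqrt{d(y)}$. Take 7×7 outputs, a 3×3 stencil and unit strides, and measure in units of $N_bN_kN_c/\sqrt M$. The lower bound rises from 294 to more than 363, while Eq. 2 with whole-image tiles gives 378.

## 2.2 Whole Stencils: Rectangular Tiles

From here on, strides are 1 and $N_r,N_s\ge2$ unless stated otherwise. A schedule *keeps stencils whole* if, for each $(b,k,w,h,c)$, one processor executes its $n$ multiply-adds while holding all $2n+1$ operands. The schedules of [10] have this property.

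*Every such schedule moves at least the minimum of Eq. 2 over real $T_b\ge1$, $1\le T_w\le N_w$, $1\le T_h\le N_h$.*

To see this, assign all $n$ multiply-adds to one segment in Sec. 2.1. Every tile then has the form $A\times S$. Let $A_b$ be the nonempty part of $A$ in the image where $|A_b+S|/|A_b|$ is smallest. Let it occupy $T_w$ columns. It then occupies at least $T_h=|A_b|/T_w$ rows.

Adding the horizontal taps extends each occupied row by at least $N_r-1$ pixels, and leaves at least $T_w+N_r-1$ occupied columns. Adding the vertical taps extends each of these by at least $N_s-1$ pixels. Hence

$$|A_b+S|\ge(T_w+N_r-1)(T_h+N_s-1).$$

With $T_b=|A|/|A_b|$, the ratio $cost_M(E)/|A|$ is at least the bracket in Eq. 2, which proves the claim.

Writing $z=T_bT_wT_h$, that bracket is at least $z/M+n/z+2\eta_{rect}\sqrt z/M$. The minimizer satisfies $z=(1+o(1))\sqrt{nM}$, since otherwise the first two terms lose a constant factor. This gives Eq. 1 with $\eta=\eta_{rect}$ as a lower bound. The schedule of [10] attains it with $T_b=1$, $T_wT_h\approx\sqrt{nM}$ and $T_w/T_h\approx(N_r-1)/(N_s-1)$.

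## 2.3 Split Stencils: Hexagonal Tiles

One more input pixel raises $\kappa$ of a big full-stencil tile by about $\sqrt n$. In a one-tap tile, a link costs only 2. Along a diagonal boundary, each outermost halo pixel serves a single link, so it pays to move that link to a one-tap tile when $n>4$.

To state the result, let $\rho(m)=2\max(0,1-2/\sqrt m)$ and

$$\alpha=N_r-1-\rho(N_r),\qquad \beta=N_s-1-\rho(N_s),$$

$$\delta=\max\big(0,\rho(n)-\rho(N_r)-\rho(N_s)\big),\qquad \eta_{hex}=\sqrt{\alpha\beta-\delta^2/4}.$$

Note that $\delta/2<1\le\alpha,\beta$. If $n>4$, then either $\rho(N_r)+\rho(N_s)>0$ or $\delta>0$, so $\eta_{hex}<\eta_{rect}$.

For large $z$, and image sides large in terms of $z$, we construct a tiling with

$$\sum_E\kappa(E)\le2\sqrt n\,N_{bhw}\left(1+\frac{\eta_{hex}}{\sqrt z}+O(1/z)\right). \tag{6}$$

An arbitrarily small fraction of the links will lie in single-link tiles. Every other tile will be *balanced*, meaning that $|A|$ and $|B|$ both equal $z\sqrt{|C|/n}\,(1+O(z^{-1/2}))$.

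**Partition of the Output:** Round $(\alpha,\beta,\delta/2)\sqrt z/\eta_{hex}$ to integers $(T_w,T_h,D)$. From a $T_w\times T_h$ rectangle, cut two opposite corners along diagonals, with legs of length $D$. The result is a centrally symmetric hexagon (a rectangle if $D=0$), and it tiles the plane by integer translations. After a shift by $(1/3,1/3)$, no pixel lies on a boundary.

Each hexagon holds $|A|=T_wT_h-D^2=z+O(\sqrt z)$ output pixels. Its inputs lie in a $(T_w+N_r-1)\times(T_h+N_s-1)$ rectangle with the same corners removed, so

$$|B|\le|A|+(N_r-1)T_h+(N_s-1)T_w+O(1).$$

**Peeling the Halo:** Consider a side with outward normal $\nu$. The inputs that are extreme in direction $\nu$ are reached only from the extreme outputs, through the extreme taps. Call these links a *strip*. It has $\ell+O(1)$ outputs, $\ell+O(1)$ inputs and $m$ taps, where

- $(\ell,m)=(T_h-D,N_s)$ for the two vertical sides;
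- $(\ell,m)=(T_w-D,N_r)$ for the two horizontal sides;
- $(\ell,m)=(D,1)$ for the two diagonal sides, if $D>0$.

Remove a strip from its hexagon if $n/m>4$. The $O(1)$ links shared by two strips go to either one. Pool corresponding strips of different hexagons into tiles with $z\sqrt{m/n}+O(\sqrt z)$ outputs. The pools and the peeled hexagons are balanced.

Hexagons that cross an image border, and unfinished pools, are broken into single links. Their share tends to zero as the images grow.

**Cost Analysis:** We use $\kappa\le\sqrt{|C|}(|A|+|B|)$. Removing a strip lowers this bound for the hexagon by $\ell\sqrt n-O(1)$, and adds $2\ell\sqrt m+O(1)$ for the pool. Two opposite strips thus save $\ell\sqrt n\,\rho(n/m)-O(1)$. The total per hexagon is at most

$$\sqrt n\,\big(2|A|+\alpha T_h+\beta T_w-\delta D\big)+O(1)=2\sqrt n\,\big(|A|+\eta_{hex}\sqrt z\big)+O(1),$$

which proves Eq. 6.

Now take $z=\sqrt{nM}$. For a balanced tile, the two terms of $cost_M$ agree up to a factor $1+O(M^{-1/4})$. Hence $cost_M=(1+O(M^{-1/2}))\,\kappa/\sqrt M$. By Eq. 4, *Eq. 1 is attained with $\eta=\eta_{hex}$.*

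For a 3×3 stencil, the hexagon is a square with two corners cut at one sixth of its side, and $\eta_{hex}=\sqrt{35}/3$.

## 2.4 Split Stencils: Lower Bound

Call a probability distribution $\mu$ on the taps *admissible* if $\mu(U)\le2\sqrt{|U|/n}$ for every $U\subseteq S$. The means of the admissible distributions form a centrally symmetric convex body $\mathcal K\subset\mathbb R^2$. Define

$$\eta_{low}=\sqrt{\operatorname{area}(\mathcal K)}.$$

We show that *Eq. 1 with $\eta=\eta_{low}$ is a lower bound for every schedule.*

**Boundary of One Tile:** Let $\partial E$ be the number of pixels with $0<d_E(v)<n$, and put

$$f(d)=\min\big(\sqrt d,\sqrt{n-d},\sqrt n/2\big),\qquad F(E)=\sum_vf(d_E(v)).$$

Since $n\ge4$, we have $\partial E\le F(E)$. We claim that every tile satisfies

$$F(E)\ge2\eta_{low}\sqrt{n|A|}-O(|A|^{1/4}). \tag{7}$$

We use Gromov's anisotropic Sobolev inequality [4]: if $G\subset\mathbb R^2$ is a convex body symmetric about the origin, and $u$ is smooth with compact support, then

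$$\int\max_{\xi\in G}\ \xi\cdot\nabla u\ \ge\ 2\sqrt{\operatorname{area}(G)}\ \|u\|_2 .$$

Place the images far apart in $\mathbb Z^2$. We may assume $\partial E\le F(E)=O(\sqrt{|A|})$, since otherwise Eq. 7 holds.

Let $\hat A$ be the union of the unit squares centered at points of $A$. Its perimeter is $O(\partial E)$. Indeed, let $x\in A$ be adjacent to $x'\notin A$. They have a common input $y=x+t=x'+t'$. Either $d_E(x)<n$, or else $0<d_E(y)<n$. In particular, $\partial E\ge1$.

Fix a smooth probability density on the unit disk, and let $\varphi$ be its dilation to radius $L=|A|^{1/4}$. Let $\psi$ be the convolution of $\varphi$ with the indicator of the centered unit square. Define

$$u(p)=\sum_{x\in A}\psi(p-x)=(1_{\hat A}*\varphi)(p),\qquad u_t(p)=\sum_{x:(x,t)\in E}\psi(p-x).$$

The two sums differ in at most $\partial E$ terms, so $\|\nabla(u-u_t)\|_1=O(\partial E/L)$. The perimeter bound gives $\|\nabla^2u\|_1=O(\partial E/L)$ and $\|u-1_{\hat A}\|_1=O(L\,\partial E)$. By Taylor's formula, the remainder

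$$R_t(p)=u_t(p)-u_t(p-t)-t\cdot\nabla u(p)$$

has $\|R_t\|_1=O(\partial E/L)=O(L)$. Also $\|u\|_2\ge|A|^{-1/2}\int_{\hat A}u\ge\sqrt{|A|}-O(L)$.

Let $g=\frac{\sqrt n}{2}(\mu-\mu')$ with $\mu,\mu'$ admissible. Then $|g(U)|\le\min(\sqrt{|U|},\sqrt n/2)$ and $g(U)=-g(S\setminus U)$, so $|g(U)|\le f(|U|)$. If $U_v$ is the set of taps of the links of $E$ at $v$, then

$$\sum_tg(t)\big(u_t(p)-u_t(p-t)\big)=\sum_{x\in A}g(U_x)\psi(p-x)-\sum_{y\in B}g(U_y)\psi(p-y).$$

The vectors $\sum_tg(t)\,t$ fill $G=\frac{\sqrt n}{2}(\mathcal K-\mathcal K)$, which has area $n\eta_{low}^2$. So at every point $p$,

$$\max_{\xi\in G}\ \xi\cdot\nabla u(p)\le\sum_vf(d_E(v))\,\psi(p-v)+\sum_t|R_t(p)| .$$

The right side integrates to $F(E)+O(L)$, and Gromov's inequality gives Eq. 7.

**Sum over a Tiling:** Fix $\theta>0$, and call a tile *large* if $|E|>nz$. We claim that as $z\to\infty$, uniformly over all sizes and tilings,

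$$\sum_E\kappa(E)+\theta\sum_{E\text{ large}}\kappa(E)\ \ge\ 2\sqrt n\,N_{bhw}\left(1+\frac{\eta_{low}-o(1)}{\sqrt z}\right). \tag{8}$$

Input pixels near an image border have fewer than $n$ links, and each causes an error $O(1)$ below. We may ignore them for the following reason. Enlarge each image to $j\times j$ copies of itself and repeat the tiling by translation. Both sides of Eq. 8 are multiplied by $j^2$, while the number of border pixels grows only linearly in $j$. Let $j\to\infty$.

Put $\omega=z^{-1/4}$, and call a tile *smooth* if $\partial E\le\omega(|A|+|B|)$. A smooth tile has a pixel of degree $n$, so $|C|=n$. Since $n(|A|-\partial E)\le|E|\le n|B|$, and symmetrically, $|A|$ and $|B|$ differ by at most $\partial E$. Thus a smooth tile satisfies

$$\kappa(E)=\sqrt n\Big(|A|+|B|-\big(\sqrt{|A|}-\sqrt{|B|}\big)^2\Big)\ge\sqrt n\,\big(|A|+|B|-\omega\,\partial E\big). \tag{9}$$

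Let each smooth tile pay $\sqrt n$ to each of its pixels, and let every other tile pay $\sqrt{d_E(v)}$ to pixel $v$. Write $\sqrt n+e(v)$ for the total received by $v$. Then $e(v)\ge\sum_{E\text{ smooth}}f(d_E(v))$, by three cases.

**Case 1:** No smooth tile contains $v$. The degrees sum to $n$, so $e(v)\ge0$.

**Case 2:** Exactly one does, with degree $d$. The other tiles pay at least $\sqrt{n-d}\ge f(d)$.

**Case 3:** Exactly $i\ge2$ do. Then $e(v)\ge(i-1)\sqrt n\ge i\sqrt n/2$.

In addition, a pixel that lies in two or more tiles lies in at most $n$, and has $e(v)\ge1+\sqrt{n-1}-\sqrt n\ge1/2$. With $X=\sum_ve(v)$, we obtain

$$\sum_{E\text{ smooth}}F(E)\le X,\qquad \sum_E\partial E\le2nX .$$

Eqs. 3 and 9 now give

$$\sum_E\kappa(E)\ge2\sqrt n\,N_{bhw}+(1-O(\omega))X. \tag{10}$$

Give each tile the weight $W(E)=|E|/(n\sqrt z)$. The weights sum to $N_{bhw}/\sqrt z$. There are three kinds of tile.

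- A smooth tile that is not large has $(n+1)|A|\ge|A|+|B|\ge1/\omega$, so the relative error in Eq. 7 is $o(1)$. Since $\sqrt{|A|}\ge\sqrt{|E|/n}\ge W(E)$, we get $F(E)\ge(2\sqrt n\,\eta_{low}-o(1))W(E)$.
- A non-smooth tile that is not large has $|E|/n\le|A|<\partial E/\omega$, so $W(E)\le\omega\,\partial E$. These tiles have total weight $O(\omega)X$.
- A large tile has $\theta\kappa(E)\ge2\theta\sqrt{nz}\,W(E)$ by Eq. 3. This is at least $2\sqrt n\,\eta_{low}W(E)$ for large $z$.

The first two items show that $X$ is at least $2\sqrt n\,\eta_{low}-o(1)$ times the total weight of the tiles that are not large. Together with Eq. 10 and the third item, this proves Eq. 8.

**From Tilings to Schedules:** Fix $\epsilon>0$, and let $z=(1+\epsilon)\sqrt{n\lambda}$ and $\lambda'\le(1+\epsilon)\lambda$. A large tile has $|A||B|>z^2\ge(1+\epsilon)\lambda'|C|$. The first inequality of Eq. 3 then has slack:

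$$\sqrt{\lambda'}\,cost_{\lambda'}(E)\ge(1+\theta)\kappa(E),\qquad 1+\theta=\frac{2+\epsilon}{2\sqrt{1+\epsilon}}. \tag{11}$$

Take $\lambda=\lambda'=M$, combine Eqs. 3, 4, 8 and 11, and let $\epsilon\to0$. This proves the lower bound with $\eta=\eta_{low}$.

**Values of the Coefficient:** Order the taps, and give the first $j$ of them total mass $\min(1,2\sqrt{j/n})$. This distribution is admissible by concavity. For $n=4$ it is a point mass, so $\mathcal K$ is the unit square and $\eta_{low}=1$.

For a square stencil centered at the origin, use the decreasing lexicographic orders of $(r,s)$ and of $(r+s,r)$, and let $p$ and $q$ be the two means. Their images under the symmetries of the square form a polygon in $\mathcal K$ of area

$$4(p_1p_2+p_1q_2-p_2q_1)+2(q_1^2-q_2^2).$$

For 3×3, we have $p=(1,\frac{2\sqrt2-1}{3})$ and $q=(\frac{2\sqrt2}{3},\frac{5-2\sqrt2}{3})$, and the area is $(48\sqrt2-34)/9$.

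For a general stencil, consider two probability densities on $[0,1]^2$:

$$\xi_1^{-1/2}\ \text{ on }\ \xi_1\le\tfrac14,\qquad\qquad \frac{\sqrt2}{\xi_1+\xi_2}\ \text{ on }\ \xi_1+\xi_2\le\tfrac1{\sqrt2}.$$

Each gives mass $2\sqrt a$ to a superlevel set of area $a$, and hence at most $2\sqrt a$ to any set of area $a$. So the tap $(\lfloor N_r\xi_1\rfloor,\lfloor N_s\xi_2\rfloor)$ has an admissible distribution.

Moreover $\mathbb E\lfloor N_r\xi_1\rfloor\le(N_r-1)\mathbb E\xi_1$, and similarly for $\xi_2$. The marginal densities are nonincreasing, so it suffices to check uniform distributions on $[0,a]$. Write $N_ra=j+\phi$ with $j$ an integer and $0\le\phi<1$. Cauchy–Schwarz gives $(j+\phi)^2\le N_r(j+\phi^2)$, so

$$\int_0^a\lfloor N_r\xi\rfloor\,d\xi=\frac{(j+\phi)^2-(j+\phi^2)}{2N_r}\le\frac{(N_r-1)a^2}{2}.$$

The two densities have $\mathbb E\xi_1=1/12$ and $\mathbb E\xi_1=1/(4\sqrt2)$, respectively. Rescale the convex hull of the stencil to $[-1,1]^2$ and use reflections and the transposed first density. Then $\mathcal K$ contains $(\pm\frac56,0)$, $(0,\pm\frac56)$ and $(\pm\gamma,\pm\gamma)$, where $\gamma=1-1/(2\sqrt2)$. This octagon fills a fraction $5\gamma/6>0.73^2$ of the square. Table 1 collects the results.

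| Stencil | Lower bound, all schedules | Attained in Sec. 2.3 | Optimum with whole stencils |
|---|---|---|---|
| 2×2 | 1 | 1 | 1 |
| 3×3 | 1.940 | 1.973 | 2 |
| 5×5 | 3.60 | 3.77 | 4 |
| 7×7 | 5.19 | 5.51 | 6 |
| any with $n>4$ | $0.73\,\eta_{rect}$ | $\eta_{hex}<\eta_{rect}$ | $\eta_{rect}$ |

Table 1: The halo coefficient in Eq. 1 for unit strides and $N_r,N_s\ge2$. Lower bounds are rounded down and upper bounds up.

**Strides:** As in [3], group the taps into *phases* by $(r\bmod\sigma_w,\ s\bmod\sigma_h)$. Each phase is a unit-stride stencil on its own input pixels. Splitting a tile by phase partitions $B$ and $C$ without enlarging $A$, so it does not raise $cost_M$. Hence $\tau_M$ is the sum of its values on the phases.

A phase whose $m$ taps lie in one line costs $2\sqrt{m/M}+O(1/M)$ per output pixel, by Eq. 3 and tiles that are one pixel wide. If $N_r\le2\sigma_w$ and $N_s\le2\sigma_h$, every other phase is 2×2, so both terms are determined exactly. For a large 3×3 layer with stride 2,

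$$Q^*/N=(6+4\sqrt2)\,M^{-1/2}+(2\sqrt2+o(1))\,M^{-3/4}.$$

The formulas of [1, 10] have leading coefficient 12 here. There is no conflict with the proof in [1], which treats $N_r/\sigma_w$ and $N_s/\sigma_h$ as integers.

## 2.5 Distributed CNN: Partitioned Memory

Return to unit strides. Each processor now has $M_D$ words of memory and communicates by messages. As in [10], its cost includes its initial data. We also count the final outputs that it holds. Charge a transmitted input to the receiver and a transmitted partial sum to the sender. Every residency is again paid for, so our lower bounds apply with $M=M_D$.

Conversely, global memory can be simulated by spreading the three tensors evenly over the processors. Let $V=N/P$.

**Case 1 (2D and 2.5D):** Eq. 1 divided by $P$ bounds the cost per processor, from below with $\eta_{low}$ and from above with $\eta_{hex}$. The upper bound needs each processor's share of the tensors to be $o(M_D^{3/4})$, so that reserving it leaves both terms unchanged.

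**Case 2 (3D):** Memory is unlimited. Suppose that no processor touches more than $3\lambda$ elements. Apply Eq. 5 to all the work of one processor, with parameter $\lambda'=m_Om_I/m_K$:

$$\sum_{k,c}\sqrt{\lambda'}\,cost_{\lambda'}(E_{kc})\le2\sqrt{m_Om_Im_K}\le2\lambda^{3/2}.$$

Summing over processors and using Eq. 3 gives $\lambda^{3/2}\ge\sqrt n\,V$, so $\lambda\to\infty$ as $V\to\infty$.

If $\lambda'\le(1+\epsilon)\lambda$, then Eq. 11 applies to this processor's large tiles. Otherwise $(m_O,m_I,m_K)/\lambda$ is bounded away from $(1,1,1)$, and the last inequality above has slack by a factor greater than 1 that depends only on $\epsilon$. In both cases, for some $\theta(\epsilon)>0$, the processor's contributions to the left side of Eq. 8 total at most $2\lambda^{3/2}$. Summing and letting $\epsilon\to0$ gives

$$\lambda^{3/2}\ge\sqrt n\,V\left(1+(\eta_{low}-o(1))(n\lambda)^{-1/4}\right). \tag{12}$$

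For the upper bound, take the tiling of Sec. 2.3 with $z=\sqrt{n\lambda}$. For a balanced tile, let $u>0$ solve $2u+u'=3\lambda$, where $u'=u^2|C|/(|A||B|)$. Assign the tile to processors in blocks of $T_k=\lfloor u/|A|\rfloor$ output channels and $T_c=\lfloor u/|B|\rfloor$ input channels. Each processor touches at most $3\lambda$ elements and moves each once.

Both $u$ and $u'$ equal $\lambda(1+O(\lambda^{-1/4}))$. Since $2u+u'=3\lambda$, the first-order errors cancel in $u\sqrt{u'}$, so

$$T_kT_c\,\kappa(E)=2u\sqrt{u'}\,(1-O(\lambda^{-1/2}))=2\lambda^{3/2}(1-O(\lambda^{-1/2})).$$

When the image sides and channel counts are large in terms of $V$, incomplete blocks and single-link tiles are negligible. By Eq. 6, $P$ processors then suffice once Eq. 12 holds with $\eta_{hex}+o(1)$ in place of $\eta_{low}-o(1)$. Solving for $3\lambda$ gives the second row of Table 2.

| Condition | Cost per processor |
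|---|---|
| Memory $M_D\to\infty$ (Case 1) | $2V\sqrt{n/M_D}+2(\eta+o(1))\,V\,n^{1/4}M_D^{-3/4}$ |
| Unlimited memory, $V\to\infty$ (Case 2) | $3n^{1/3}V^{2/3}+2(\eta+o(1))\,V^{1/2}$ |

Table 2: With $\eta=\eta_{low}$, these are lower bounds for the busiest processor of any direct algorithm. With $\eta=\eta_{hex}$, they are attained under the size conditions above.

## 3 CONCLUSION

The halo is an inherent cost of direct convolution. Minimizing data movement over all schedules reduces, up to the error terms in Eq. 4, to choosing a tiling of the image and stencil. For unit strides and stencils of size at least 2×2, the usual rectangular tiles are optimal to second order among schedules that keep stencils whole. Among all schedules they are optimal only for 2×2.

For larger stencils we have bounded the halo coefficient but not determined it. The remaining gap for 3×3 is under 2%. Our isoperimetric bound treats tile shapes one at a time and does not require them to fit together. Closing the gap appears to call for a honeycomb inequality in a normed plane, a question studied for convex tilings in [8].

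## REFERENCES

[1] A. Chen, J. Demmel, G. Dinh, M. Haberle, and O. Holtz. Communication bounds for convolutional neural networks. PASC 2022. arXiv:2204.08279.

[2] X. Chen, Y. Han, and Y. Wang. Communication lower bound in convolution accelerators. HPCA 2020. arXiv:1911.05662.

[3] J. Demmel and G. Dinh. Communication-optimal convolutional neural nets. 2018. arXiv:1802.06905.

[4] M. Gromov. Isoperimetric inequalities in Riemannian manifolds. Appendix I to V. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*. Lecture Notes in Mathematics 1200, Springer, 1986.

[5] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. STOC 1981.

[6] P. Hupp and R. Jacob. Tight bounds for low dimensional star stencils in the parallel external memory model. arXiv:1205.0606.

[7] D. Irony, S. Toledo, and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64(9), 2004.

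[8] Z. Lángi and S. Wang. The honeycomb conjecture in normed planes and an alpha-convex variant of a theorem of Dowker. arXiv:2406.10622.

[9] R. Li, Y. Xu, A. Sukumaran-Rajam, A. Rountev, and P. Sadayappan. Analytical characterization and design space exploration for optimization of CNNs. ASPLOS 2021. arXiv:2101.09808.

[10] R. Li, Y. Xu, A. Sukumaran-Rajam, A. Rountev, and P. Sadayappan. Brief announcement: Efficient distributed algorithms for convolutional neural networks. SPAA 2021.

[11] T. M. Smith, B. Lowery, J. Langou, and R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.

[12] X. Zhang, J. Xiao, and G. Tan. I/O lower bounds for auto-tuning of convolutions in CNNs. PPoPP 2021. arXiv:2012.15667.
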